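\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{\LARGE \bf Time-Transformations for Systems with Small Periodic \\ Delay Variation via a Resonance-Uniform Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic delay can be made constant by a change of time that solves an Abel equation. Perturbative solutions of first and second order are known for delays $\tau_0+\epsilon\tilde\tau(t)$. They break down when $\tau_0$ resonates with the period, and their errors are only described at each fixed time. We construct an approximation that needs no nonresonance condition, only that $\epsilon$ be small relative to $\tau_0$ and the period. It is given by a finite recursion on Fourier coefficients and one scalar flow. Its residual in the Abel equation is $O(\epsilon^{r+1})$ for $\tilde\tau\in C^r$, $r\ge1$, and $O(e^{-c/\epsilon})$ for analytic $\tilde\tau$, uniformly in time and in $\tau_0$. In the analytic case it also stays exponentially close to an exact solution for an exponentially long time. Both rates are optimal up to constants, in the worst case, among approximations of the same form and regularity.
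\end{abstract}

\section{Introduction}

Periodic delays arise in applications such as machining with a modulated spindle speed \cite{insperger}. Most analysis tools are designed for constant delays. A time-transformation $t=h(\lambda)$ connects the two settings: it makes the delay constant and multiplies the state matrices by $\dot h$ \cite{brunner,nah}. The function $h$ solves an Abel equation, and is usually found by numerically propagating a seed function \cite{kisole}.

Chun, Kisole, Peet, and Seiler \cite{chun} derived explicit approximations of $h$ for delays $\tau_0+\epsilon\tilde\tau(t)$ with $\tilde\tau$ periodic of zero mean. Their Theorems 2 and 3 have remainders $M(\lambda)\epsilon^2$ and $M(\lambda)\epsilon^3$, with $M$ unspecified. The coefficients contain the divisors $1-e^{-jk\omega\tau_0}$, where $\omega$ is the frequency of $\tilde\tau$. As $k$ varies, the zeros of these divisors form a dense set of values of $\tau_0$.

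The problem is closely related to the dynamics of circle maps \cite{muller}. The theorems of Arnold, Herman, and Yoccoz give exact transformations under arithmetic conditions on the rotation number \cite{arnold,herman,efk}. They do not apply inside the resonance tongues. Near a fixed resonance, Neishtadt's theorem approximates an analytic map by a flow with error $e^{-c/\epsilon}$ \cite{neishtadt}. Gelfreich and Vieiro made this flow and its error explicit \cite{gv1,gv3}. All values of $\tau_0$ can be reached by Lochak's method of rational approximation \cite{lochak,bf,gv2}. With denominators up to $Q$, the direct estimate places an iterate of the map within $O(Q\epsilon+1/Q)$ of the identity. This leads to the error $e^{-c/\sqrt{\epsilon}}$.

This paper gives a single construction that covers every $\tau_0$, provided $\epsilon$ is small relative to $\tau_0$ and the period. Section~\ref{sc:main} proves three results about it.
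\begin{enumerate}
\item The residual in the Abel equation is $O(\epsilon^{r+1})$ for $C^r$ delays, $r\geq1$, and $O(e^{-c/\epsilon})$ for analytic delays. The constants depend on neither $\lambda$ nor $\tau_0$ (Theorem~\ref{th:res}).
\item The approximation and its derivative are close to those of an exact solution (Theorem~\ref{th:err}). At fixed $\lambda$, the error in $h$ is $O(\epsilon^{r+1})$. The two orders in \cite{chun} are the cases $r=1$ and $r=2$. For analytic delays the error is exponentially small over an exponentially long horizon.
\item Among approximations of the same form and regularity, neither residual rate can be improved in the worst case, except for constants (Theorem~\ref{th:low}).
\end{enumerate}
To our knowledge, these uniform rates are also new as statements about circle maps. Rational approximation, Fourier truncation, and Lie series are classical tools. The gain comes from selecting the resonance from an orbit of the \emph{perturbed} map and saturating the mean drift. This allows denominators of order $1/\epsilon$. The price is that the closed formulas of \cite{chun} become a recursion, with $O(\log(1/\epsilon))$ steps in the $C^r$ case and $O(1/\epsilon)$ steps in the analytic case. Section~\ref{sc:stab} discusses stability analysis, Section~\ref{sc:ex} gives two resonant examples, and Section~\ref{sc:conc} concludes.

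\subsection*{Notation}
We write $j=\sqrt{-1}$, $\id$ for the identity map, and $g^n$ for the $n$-th iterate of an invertible map $g$, $n\in\Z$. The supremum norm on $\R$ is $\|\cdot\|$, and $\|f\|_{C^r}:=\max_{0\le i\le r}\|f^{(i)}\|$. The time-$s$ map of the scalar equation $\dot\theta=w(\theta)$ is $\Phi_w^s$. It is obtained from the quadrature $\int d\theta/w$ and satisfies $w\circ\Phi_w^s=(\Phi_w^s)'\,w$. Finally, $\sat_\mu(y):=\max(-\mu,\min(\mu,y))$.

\section{Problem Formulation and Preliminaries}
\label{sc:prob}
We study the Delay Differential Equation (DDE)
\begin{align}
\label{eq:dde}
\dot x(t)=A_0x(t)+A_1x(t-\tau(t)),\quad t\ge0,
\end{align}
where $\tau$ is positive, periodic, and $C^1$, with $\dot\tau<1$. Set $g(t):=t-\tau(t)$. Given $\tau^*>0$, a \emph{time-transformation} for $\tau$ is a $C^1$ function $h$ on $[-\tau^*,\infty)$ with $\dot h>0$, $h(0)=0$, and
\begin{align}
\label{eq:abel}
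g(h(\lambda))=h(\lambda-\tau^*),\quad \lambda\ge0.
\end{align}
Its role is explained by the following known result; see \cite[Thm.~1]{nah} and \cite[Lem.~1]{kisole}.

\begin{theorem}
\label{th:equiv}
Let $h$ be a time-transformation for $\tau$. A continuous function $x$ on $[-\tau(0),\infty)$ solves \eqref{eq:dde} exactly when $\bar x=x\circ h$ solves
\begin{align*}
\dot{\bar x}(\lambda)=\dot h(\lambda)\big(A_0\bar x(\lambda)+A_1\bar x(\lambda-\tau^*)\big),\quad\lambda\ge0 .
\end{align*}
\end{theorem}

From now on $\tau=\tau_0+\epsilon\tilde\tau$. We rescale $t$ and $\lambda$ so that $\tilde\tau$ has period $2\pi$ and $\tau^*=1$. For a general frequency $\omega$, this replaces $(\tau_0,\epsilon)$ by $(\omega\tau_0,\omega\epsilon)$. Let $a_k$ be the Fourier coefficients of $\tilde\tau$. When $a_0=0$, the first-order formula of \cite{chun} is
\begin{align}
\label{eq:chun}
h(\lambda)\approx\tau_0\lambda+\epsilon\sum_{k\ne0}\frac{a_k\,(e^{jk\tau_0\lambda}-1)}{1-e^{-jk\tau_0}} .
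\end{align}
It is stated there for $\tau_0\notin\pi\Z$. More is needed when $\tilde\tau$ has higher harmonics. For example, \eqref{eq:chun} is undefined if $\tau_0=2\pi/3$ and $a_3\neq0$.

We impose no condition on $a_0$ and no arithmetic condition on $\tau_0$. We assume one of the following:
\begin{itemize}
\item[(S$_r$)] $\tilde\tau\in C^r$ for an integer $r\ge1$, and $\|\tilde\tau\|_{C^r}\le B$.
\item[(A)] $\tilde\tau$ extends holomorphically to $|\operatorname{Im}t|<3\sigma$, and $|\tilde\tau|\le B$ there.
\end{itemize}
The letters $c,C$ denote positive constants that depend only on $(B,r)$ or $(B,\sigma)$. Their values may change between lines.

We use three classical facts about $2\pi$-periodic functions \cite{zygmund}. First, a trigonometric polynomial $f$ of degree at most $d$ satisfies Bernstein's inequality $\|f'\|\le d\|f\|$. Second, for $K\in\N$ let $V$ multiply the $k$-th Fourier coefficient by
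\begin{align*}
\chi_k:=\min\big(1,\max(0,2-|k|/K)\big).
\end{align*}
This de la Vall\'ee Poussin operator is convolution with a kernel of $L_1$ norm at most $3$. Third, $V$ fixes polynomials of degree at most $K$, so Jackson's theorem gives
\begin{align}
\label{eq:jackson}
\|f-Vf\|\le C_mK^{-m}\|f^{(m)}\|,\quad f\in C^m,\ m\ge0 .
\end{align}

\section{Main result: Uniform expansions for $h$}
\label{sc:main}
We keep the resonant harmonics in a drift field $w$ and divide only the others by their divisors. Fix a small $\kappa\in(0,1)$. Let $\epsilon\le\kappa^2$ be small enough that $g'\ge1/2$, and set
\begin{align*}
Q:=\lceil\kappa/\epsilon\rceil,\qquad K:=\lceil\kappa^2/\epsilon\rceil .
\end{align*}
Then $\kappa\le Q\epsilon\le2\kappa$ and $K\le2\kappa Q$.

First, choose coprime integers $p,q$ and a point $t_*$ such that
\begin{align}
\label{eq:return}
1\le q\le Q,\qquad |g^q(t_*)+2\pi p-t_*|\le2\pi/Q .
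\end{align}
To find them, note that two of the points $g^i(0)$, $0\le i\le Q$, are within $2\pi/Q$ of each other modulo $2\pi$. This gives \eqref{eq:return} for a pair $(dp,dq)$ with $d\ge1$ and $p,q$ coprime. The map $g^q+2\pi p$ is increasing, so its orbit through $t_*$ is monotone. One step therefore moves $t_*$ no farther than $d$ steps do, and \eqref{eq:return} holds for $(p,q)$. Define
\begin{align*}
\beta:=2\pi p/q,\qquad \mu:=30/(qQ).
\end{align*}

Next, for periodic functions $u$ and $w$ define
\begin{align}
\label{eq:R}
\begin{split}
R(u,w)(\theta):={}&\tau_0-\beta+\epsilon\tilde\tau(\theta+u(\theta))\\
&+\Phi_w^{-1}(\theta)-\theta+w(\theta)\\
&+u(\Phi_w^{-1}(\theta)-\beta)-u(\theta-\beta).
\end{split}
\end{align}
Start from $u_0=w_0=0$. Let $\rho_k$ be the Fourier coefficients of $R_n:=R(u_n,w_n)$, and set
\begin{align}
\label{eq:rec}
\begin{split}
u_{n+1}(\theta)&:=\sum_{q\nmid k}\frac{\chi_k\rho_k}{1-e^{-jk\beta}}\,e^{jk\theta},\\
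w_{n+1}(\theta)&:=\sat_\mu(\rho_0)+\sum_{q\mid k,\ k\ne0}\chi_k\rho_k\,e^{jk\theta}.
\end{split}
\end{align}
No divisor vanishes. Both functions are real trigonometric polynomials of degree at most $2K$, and $w_{n+1}$ has period $2\pi/q$.

Finally, stop after $N$ steps. Put $H:=\id+u_N$, $w:=w_N$, and $\theta_0:=H^{-1}(0)$. The approximate time-transformation is
\begin{align}
\label{eq:hhat}
\hat h(\lambda):=H\big(\Phi_w^{\lambda}(\theta_0+\beta\lambda)\big),\quad\lambda\in\R .
\end{align}

This extends \eqref{eq:chun} in the following sense. We have $|g^q(t)-t+q\tau_0|\le qB\epsilon$, so \eqref{eq:return} implies
\begin{align}
\label{eq:beta}
|\beta-\tau_0|\le B\epsilon+2\pi\epsilon/\kappa .
\end{align}
Hence, for fixed $k$ and $\tau_0$ with $k\tau_0\notin2\pi\Z$, the $k$-th coefficient of $u_1$ is $\epsilon a_k/(1-e^{-jk\tau_0})+O(\epsilon^2)$.

\subsection{Residual for All Time}
The first result shows that $\hat h$ is exact for a nearby delay.

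\begin{theorem}
\label{th:res}
Assume (S$_r$) or (A). There are $\kappa,c,C$, depending only on $(B,r)$ or $(B,\sigma)$, with the following property. Let $\tau_0>0$ and $0<\epsilon\le c\min(1,\tau_0)$. Define
\begin{align}
\label{eq:delta}
\delta:=\begin{cases}\epsilon^{r+1}&\text{under (S$_r$)},\\ \epsilon\,e^{-\sigma\kappa^2/\epsilon}&\text{under (A)},\end{cases}
\end{align}
and take any integer $N\ge\log_2(\epsilon/\delta)$. Then $\frac12\le H'\le\frac32$, and $\hat h$ is a time-transformation for a $2\pi$-periodic delay $\hat\tau$ with
\begin{align}
\label{eq:back}
\|\hat\tau-\tau\|+\epsilon\|\hat\tau'-\tau'\|\le C\delta .
\end{align}
Moreover, for all $\lambda\in\R$,
\begin{align}
\label{eq:resid}
|\hat h(\lambda)-\tau(\hat h(\lambda))-\hat h(\lambda-1)|\le C\delta .
\end{align}
\end{theorem}

\begin{proof}
Under (S$_r$), let $|f|_*:=\sum_{i=0}^{r-1}\|f^{(i)}\|/i!$. Under (A), let $|f|_*:=\sup_{|\operatorname{Im}\theta|\le\sigma}|f(\theta)|$. Each norm dominates $\|\cdot\|$, is submultiplicative, is invariant under real translations, and obeys Bernstein's inequality. If a trigonometric polynomial $f$ has zero mean and period $2\pi/m$, then averaging $f(\theta)-f(\theta+y)$ over $|y|\le\pi/m$ gives
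\begin{align}
\label{eq:osc}
|f|_*\le(\pi/m)\,|f'|_* .
\end{align}

Let $Zf:=f(\cdot-\beta)$ and define
\begin{align*}
\Pi:=\frac1q\sum_{i=0}^{q-1}Z^i,\qquad
\mcl G:=\frac1q\sum_{i=0}^{q-1}\Big(\frac{q-1}2-i\Big)Z^i .
\end{align*}
Since $p,q$ are coprime, $\Pi$ is the projection onto the harmonics with $q\mid k$. Also $\mcl G\Pi=0$ and $(I-Z)\mcl G=I-\Pi$. Thus \eqref{eq:rec} reads
\begin{align}
\label{eq:rec2}
u_{n+1}=\mcl GVR_n,\qquad w_{n+1}=\Pi VR_n-\nu_n,
\end{align}
where $\nu_n:=\rho_0-\sat_\mu(\rho_0)$. For both $\|\cdot\|$ and $|\cdot|_*$, the operators $\Pi,\mcl G,V$ have norms at most $1,q,3$. The constants in Steps 1 and 2 are independent of $\kappa$.

\emph{Step 1: Bounds on the iterates.}
The chain rule, with Cauchy's estimate under (A), gives a constant $M_0$ such that $|(\tilde\tau\circ(\id+u))'|_*\le M_0$ whenever $|u'|_*\le\frac12$ and, under (A), $|u|_*\le\sigma$. Put $M:=M_0+1$. We show by induction that, for small $\kappa$,
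\begin{align}
\label{eq:ind}
|R_n'|_*\le M\epsilon\quad\text{for all }n\ge0.
\end{align}
The case $n=0$ is immediate. Assume \eqref{eq:ind} for $n$. Within this step write $(u,w)=(u_{n+1},w_{n+1})$, and let $\bar w\in[-\mu,\mu]$ be the mean of $w$. By \eqref{eq:rec2}, \eqref{eq:osc}, and $\mu\ge15\epsilon/(\kappa q)$,
\begin{align}
\label{eq:apriori}
\begin{split}
&|u'|_*\le3qM\epsilon\le6M\kappa,\qquad |w'|_*\le3M\epsilon,\\
&|w-\bar w|_*\le3\pi M\epsilon/q\le\mu/2,\qquad |w|_*\le2\mu .
\end{split}
\end{align}
Also $|u|_*\le\pi|u'|_*$, so $u$ meets the conditions defining $M_0$. Set
\begin{align*}
\eta:=4K\mu\le240\kappa/q\le1/4 .
\end{align*}
The factor $1/q$ here will cancel the norm of $\mcl G$.

Let $\mcl Lf:=wf'$. If $f$ has degree at most $2K$, then $\mcl L^mf$ has degree at most $2K(m+1)$. Bernstein's inequality gives, in either norm,
\begin{align}
\label{eq:lie}
\begin{split}
|\mcl L^mf|&\le m!\,\eta^m|f|,\\
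|(\mcl L^mf)'|&\le(m+1)!\,\eta^m|f'| .
\end{split}
\end{align}
The $m$-th derivative of $f\circ\Phi_w^s$ in $s$ is $(\mcl L^mf)\circ\Phi_w^s$. The Taylor remainders at $s=-1$ tend to zero by \eqref{eq:lie}. Since $\mcl L\,\id=w$, we obtain
\begin{align}
\label{eq:series}
\begin{split}
R(u,w)={}&\tau_0-\beta+\epsilon\tilde\tau\circ(\id+u)\\
&+\sum_{m\ge1}(-1)^m\Big(\frac{\mcl L^mZu}{m!}-\frac{\mcl L^mw}{(m+1)!}\Big).
\end{split}
\end{align}
Differentiating and using \eqref{eq:apriori}--\eqref{eq:lie} yields
\begin{align*}
|R_{n+1}'|_*\le M_0\epsilon+4\eta|u'|_*+2\eta|w'|_*\le(M_0+C\kappa)\epsilon .
\end{align*}
This proves \eqref{eq:ind} for small $\kappa$. Hence \eqref{eq:apriori} holds for every iterate, and $\frac12\le H'\le\frac32$.

\emph{Step 2: Contraction.}
Let $\Delta u:=u_{n+1}-u_n$ and $\Delta w:=w_{n+1}-w_n$, with $n\ge1$. The expression $\mcl L^mf$ contains $m$ factors $w$. Change them from $w_n$ to $w_{n+1}$ one at a time. By Bernstein's inequality, each change has norm at most $m!\,\eta^{m-1}\|\Delta w\|\|f'\|$. Therefore \eqref{eq:series} gives
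\begin{align*}
\|R_{n+1}-R_n\|\le{}&(\epsilon\|\tilde\tau'\|+2\eta)\|\Delta u\|\\
&+2(\eta+\|u_n'\|+\|w_n'\|)\|\Delta w\| .
\end{align*}
Saturation is $1$-Lipschitz. By \eqref{eq:rec2}, $\|\Delta u\|$ and $\|\Delta w\|$ are thus at most $3q$ and $5$ times $\|R_n-R_{n-1}\|$. It follows that
\begin{align*}
\|R_{n+1}-R_n\|\le C\kappa\|R_n-R_{n-1}\| .
\end{align*}
Also, $\|R_1-R_0\|\le2B\epsilon+2\eta(\|u_1\|+\|w_1\|)\le C\epsilon$. We now fix $\kappa$ so that the contraction factor is at most $\frac12$. Then
\begin{align}
\label{eq:geom}
\|R_N-R_{N-1}\|\le C\epsilon2^{-N}\le C\delta .
\end{align}

\emph{Step 3: The residual.}
Let $w=w_N$ and $\gamma(\theta):=\Phi_w^{-1}(\theta)-\beta$. Direct substitution in \eqref{eq:R} shows that
\begin{align}
\label{eq:identity}
g\circ H-H\circ\gamma=(I-Z)u_N+w_N-R_N .
\end{align}
By \eqref{eq:rec2}, the right side equals $\xi-\nu$, where $\nu:=\nu_{N-1}$ and
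\begin{align*}
\xi:=(V-I)R_N+V(R_{N-1}-R_N).
\end{align*}
We claim that
\begin{align}
\label{eq:xi}
\|\xi\|+\epsilon\|\xi'\|\le C\delta .
\end{align}
For the second term of $\xi$, use \eqref{eq:geom} and Bernstein's inequality. For the first term under (S$_r$), use \eqref{eq:ind} and apply \eqref{eq:jackson} to $R_N$ with $m=r$ and to $R_N'$ with $m=r-1$. Under (A), \eqref{eq:ind} bounds the $k$-th Fourier coefficient of $R_N'$ by $M\epsilon e^{-\sigma|k|}$, and we sum over $|k|>K$.

\emph{Step 4: The saturation error.}
Suppose that $\nu>\|\xi\|$. Then the saturation is active at its upper limit. Hence $\bar w=\mu$, and $w\ge\mu/2$ by \eqref{eq:apriori}. Since $\xi-\nu<0$,
\begin{align*}
g(H(\theta))\le H(\gamma(\theta))\le H(\theta-\beta-\mu/2).
\end{align*}
Apply this $q$ times, using that $g$ is increasing. As $H'\ge\frac12$,
\begin{align*}
g^q(H(\theta))+2\pi p\le H(\theta-q\mu/2)\le H(\theta)-7.5/Q .
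\end{align*}
At $\theta=H^{-1}(t_*)$ this contradicts \eqref{eq:return}. The case $\nu<-\|\xi\|$ is symmetric. Thus $|\nu|\le\|\xi\|$.

\emph{Step 5: The time-transformation.}
Define $\hat g:=H\circ\gamma\circ H^{-1}$ and $\hat\tau:=\id-\hat g$. Then $\hat\tau-\tau=(\xi-\nu)\circ H^{-1}$, so \eqref{eq:xi} and Step 4 give \eqref{eq:back}. For small $c$, $\hat\tau$ is positive and $\hat\tau'<1$.

The flow of $w$ commutes with translation by $\beta$. Hence $\hat g(\hat h(\lambda))=\hat h(\lambda-1)$ on $\R$, which gives \eqref{eq:resid}. Clearly $\hat h(0)=0$. With $y:=\theta_0+\beta\lambda$,
\begin{align*}
\hat h'(\lambda)=H'(\Phi_w^\lambda(y))\,(\Phi_w^\lambda)'(y)\,(\beta+w(y)).
\end{align*}
By \eqref{eq:beta}, $\|w\|\le C\epsilon$, and $\epsilon\le c\tau_0$, the last factor lies in $[\tau_0/2,2\tau_0]$. Therefore
\begin{align}
\label{eq:hdot}
\tfrac14\tau_0\,(\Phi_w^\lambda)'(y)\le\hat h'(\lambda)\le3\tau_0\,(\Phi_w^\lambda)'(y),
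\end{align}
and in particular $\hat h'>0$.
\end{proof}

Step 4 adapts a familiar device from the theory of circle maps, in which an auxiliary translation is removed by comparing rotation numbers \cite{arnold,herman}.

\subsection{Distance to an Exact Solution}
The second result compares $\hat h$ with exact solutions for the original delay $\tau$. Part (a) is useful for about $1/\epsilon$ delay intervals. Part (b) goes further by adapting the exact solution to the horizon.

\begin{theorem}
\label{th:err}
In the setting of Theorem~\ref{th:res}, the constants $c,C$ can be chosen so that the following hold.

(a) There is a time-transformation $h$ for $\tau$ such that, for all $\lambda\ge-1$,
\begin{align*}
|h(\lambda)-\hat h(\lambda)|+\epsilon\Big|\log\frac{h'(\lambda)}{\hat h'(\lambda)}\Big|\le C\delta\,(2+\lambda)\,e^{C\epsilon\lambda}.
\end{align*}

(b) Assume (A), or (S$_r$) with $r\ge2$. Let $T\ge1/\epsilon$ satisfy $\epsilon^3T^5\delta\le c$. Then \eqref{eq:abel} has a $C^1$ solution $h$ on $\R$, with $h'>0$, such that on $[-1,T]$
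\begin{align*}
|h-\hat h|\le C\epsilon^2T^4\delta,\qquad |\log(h'/\hat h')|\le C\epsilon^3T^5\delta .
\end{align*}
In particular, under (A) both errors can be made at most $e^{-a/\epsilon}$ on $[-1,e^{a/\epsilon}]$, where $a:=\sigma\kappa^2/6$.
\end{theorem}

In (b), the normalization $h(0)=0$ holds up to the stated error. A translation of the argument of $h$ makes it exact.

\begin{proof}
Take $\epsilon$ small enough that $\delta\le\epsilon^2$. For $s\in[0,1]$ let $g_s:=\hat g+s(g-\hat g)$. By \eqref{eq:back}, $g_s'=1+O(\epsilon)$ and
\begin{align}
\label{eq:dist}
\Big|\log\frac{g_s'(t_1)}{\hat g'(t_2)}\Big|\le C\Big(\frac\delta\epsilon+\epsilon|t_1-t_2|\Big).
\end{align}
For $r=1$ this holds because $\delta/\epsilon=\epsilon$. In the other cases it follows from $\|g''\|\le C\epsilon$.

Let $\psi:\R\to[0,1]$ be $C^1$ and compactly supported, with $\sum_{n\in\Z}\psi(\lambda+n)>0$ for all $\lambda$. Define $h_s(\lambda)$ as the solution $t$ of
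\begin{align*}
\sum_{n\in\Z}\psi(\lambda+n)\big(g_s^{-n}(t)-\hat h(\lambda+n)\big)=0 .
\end{align*}
As a function of $t$, the left side is onto $\R$ and has positive derivative. Hence $h_s(\lambda)$ is unique, $C^1$ in $\lambda$, and continuous in $s$. Uniqueness and a shift of $n$ give $h_s(\lambda-1)=g_s(h_s(\lambda))$. Uniqueness also gives $h_0=\hat h$. We take $h:=h_1$.

Fix $\lambda$. Let $\psi_n,\psi_n',m_n,d_n$ denote the values of $\psi,\psi',\hat h',h_s-\hat h$ at $\lambda+n$. By the mean value theorem,
\begin{align}
\label{eq:d}
d_{n-1}=\alpha_nd_n+O(\delta),\qquad\sum_n\psi_nd_n=0 ,
\end{align}
where $\alpha_n$ is a value of $g_s'$ within $|d_n|$ of $\hat h(\lambda+n)$. For $s=1$, let $J_n$ be the value of $h'/\hat h'$ at $\lambda+n$. Differentiating the two Abel equations and using \eqref{eq:dist} gives
\begin{align}
\label{eq:J}
J_{n-1}=J_n\exp\big(O(\delta/\epsilon+\epsilon|d_n|)\big).
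\end{align}
Differentiating $\sum\psi_nd_n=0$ in $\lambda$ gives
\begin{align}
\label{eq:Javg}
\frac{\sum\psi_nm_nJ_n}{\sum\psi_nm_n}=1-\frac{\sum\psi_n'd_n}{\sum\psi_nm_n}.
\end{align}
By \eqref{eq:J}, all $J_n$ have the same sign. They are therefore positive whenever the right side of \eqref{eq:Javg} is.

\emph{Proof of (a).}
Take $\psi(\lambda)=\cos^2(\pi\lambda/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. Let $\lambda\in[0,1]$. Only $\psi_0$ and $\psi_{-1}$ can be nonzero, and they sum to $1$. Thus \eqref{eq:d} gives $h(0)=0$ and $|d_{-1}|,|d_0|\le C\delta$. Solving \eqref{eq:d} forward in $n$ yields $|d_n|\le C\delta(n+2)e^{C\epsilon n}$.

By \eqref{eq:hdot}, $m_{-1},m_0\ge c\tau_0\ge c\epsilon$. Hence \eqref{eq:J} and \eqref{eq:Javg} give $|\log J_{-1}|,|\log J_0|\le C\delta/\epsilon$. Summing the exponents in \eqref{eq:J} bounds $|\log J_n|$ by
\begin{align*}
C(n+2)\delta/\epsilon+C\epsilon\delta(n+2)^2e^{C\epsilon n}.
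\end{align*}
This proves (a), because $\epsilon(n+2)\le Ce^{\epsilon n}$.

\emph{Proof of (b).}
Take $\psi=1$ on $[-1,T]$ and $\psi=0$ outside $[-2,T+1]$, with $|\psi'|\le2$. Let $\mcl I:=\{n:\lambda+n\in[-2,T+1]\}$. We first show that, for $n\le i\le k$ in $\mcl I$,
\begin{align}
\label{eq:valley}
\min(m_n,m_k)\le C(\epsilon T)^2m_i .
\end{align}
Let $y=\theta_0+\beta\lambda$ and $F(t):=(\Phi_w^t)'(y)$. By \eqref{eq:hdot} and the periodicity of $w$, $m_n$ is comparable to $\tau_0F(\lambda+n)$. Consider $F$ on $[\lambda+n,\lambda+k]$, an interval of length at most $2T$. If its minimum is at an endpoint, then \eqref{eq:valley} holds since $\epsilon T\ge1$. This covers the case $w(y)=0$, in which $F(t)=e^{tw'(y)}$.

Otherwise $F$ is proportional to $|w(\Phi_w^t(y))|$. This function has an interior minimum $b>0$, and $w'$ vanishes at the corresponding point. While $|w|\le2b$, the orbit stays within $4bT$ of that point, so
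\begin{align*}
|w|\le b+8\|w''\|b^2T^2 .
\end{align*}
If $8\|w''\|bT^2<1$, it follows that $|w|<2b$ on the whole interval. If not, then $\|w\|/b\le8\|w\|\|w''\|T^2$. By \eqref{eq:apriori}, with Cauchy's estimate under (A), we have $\|w\|,\|w''\|\le C\epsilon$. Thus \eqref{eq:valley} holds in both cases.

Now suppose that, for a given $s$,
\begin{align}
\label{eq:boot}
\max_{n\in\mcl I}|d_n|\le1/(\epsilon T).
\end{align}
Define $D_n>0$ by $D_{n-1}=\alpha_nD_n$, with $D_n=m_n$ at one index of $\mcl I$. We have $m_{n-1}=\hat g'(\hat h(\lambda+n))m_n$ and $T\delta/\epsilon\le\epsilon^3T^5\delta\le c$. So \eqref{eq:dist} gives $|\log(D_n/m_n)|\le C$ on $\mcl I$, and \eqref{eq:valley} also holds for the $D_n$. Divide the first equation of \eqref{eq:d} by $D_{n-1}$ and sum between two indices of $\mcl I$:
\begin{align*}
\Big|\frac{d_n}{D_n}-\frac{d_k}{D_k}\Big|\le\frac{C\epsilon^2T^3\delta}{\min(D_n,D_k)} .
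\end{align*}
Since $\sum_k\psi_kd_k=0$,
\begin{align*}
|d_n|\sum_k\psi_kD_k&=\Big|\sum_k\psi_kD_kD_n\Big(\frac{d_n}{D_n}-\frac{d_k}{D_k}\Big)\Big|\\
&\le C\epsilon^2T^3\delta\sum_k\psi_k(D_k+D_n).
\end{align*}
If $\psi_n=1$, then $D_n\le\sum_k\psi_kD_k$, and hence
\begin{align}
\label{eq:dn}
|d_n|\le C\epsilon^2T^4\delta .
\end{align}
One step of \eqref{eq:d} extends \eqref{eq:dn} to the two end indices of $\mcl I$.

For small $c$, the bound \eqref{eq:dn} is at most half of the bound \eqref{eq:boot}. The $d_n$ are continuous in $s$ and vanish at $s=0$. Therefore \eqref{eq:boot} and \eqref{eq:dn} hold for all $s\in[0,1]$. This proves the first estimate.

Finally, \eqref{eq:hdot} and $\|w'\|\le C\epsilon$ give $\hat h'\ge c\tau_0$ on $[0,1/\epsilon]$. Thus $\sum\psi_nm_n\ge c\tau_0/\epsilon\ge c$. At most two of the $\psi_n'$ are nonzero, so the right side of \eqref{eq:Javg} is $1+O(\epsilon^2T^4\delta)$. The exponents in \eqref{eq:J} have total size $O(\epsilon^3T^5\delta)$ over $\mcl I$. Since $\epsilon T\ge1$, this proves $h'>0$ and the second estimate. The last claim follows by taking $T=e^{a/\epsilon}$.
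\end{proof}

The definition of $h_s$ is a weighted variant of Herman's averaging of iterates \cite{herman}. Part (b) is a finite-time shadowing estimate of the type studied in \cite{tikhomirov}. Quadratic bounds related to \eqref{eq:valley} appear in \cite{ps}.

\subsection{Optimality of the Rates}
Let $m=r$ under (S$_r$) and $m=2$ under (A). We say that a delay $\hat\tau$ has \emph{drift form} with constant $B'$ if
\begin{align*}
t-\hat\tau(t)=H\big(\Phi_w^{-1}(H^{-1}(t))-2\pi p/q\big),
\end{align*}
where:
\begin{itemize}
\item $H$ is a $C^1$ diffeomorphism and $H-\id$ is $2\pi$-periodic;
\item $p$ and $q\ge1$ are coprime, and $w\in C^1$ has period $2\pi/q$;
\item if $q=1$ and $w$ has a zero, then $v:=(H'w)\circ H^{-1}$ satisfies $\|v\|_{C^m}\le B'\epsilon$.
\end{itemize}
The delay in Theorem~\ref{th:res} has this form with $B'=C$, by \eqref{eq:apriori} and because $H=\id$ when $q=1$. Constant fields $w$ give all transformations $H(\alpha\lambda)$ with constant $\alpha$, such as \eqref{eq:chun}.

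\begin{theorem}
\label{th:low}
Let $\tau_0=2\pi$. For each $r\ge1$ there is a family $\tilde\tau_\epsilon$ satisfying (S$_r$) with $B$ independent of $\epsilon$. There is also a family satisfying (A) with $B,\sigma$ independent of $\epsilon$. These families can be chosen so that, for every $B'$, there is $c'>0$ with the following property. If $\epsilon\le c'$, then every $\hat\tau$ of drift form with constant $B'$ satisfies, respectively,
\begin{align*}
\|\hat\tau-\tau\|\ge c'\epsilon^{r+1}\qquad\text{and}\qquad\|\hat\tau-\tau\|\ge e^{-44/\epsilon}.
\end{align*}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $B'$. In both families, $\tilde\tau$ will take values above $\frac12$ and below $-\frac12$. Suppose $\|\hat\tau-\tau\|\le\Delta\le\epsilon^2$. Then $\hat\tau-2\pi$ changes sign. So, with $\beta=2\pi p/q$, the map $\Phi_w^{-1}-\beta+2\pi$ has a fixed point but is not the identity.

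This map commutes with the flow of $w$. If $w$ had no zero, the flow would carry the fixed point to every point of $\R$. Hence $w$ has a zero, and periodicity gives $|\Phi_w^{-1}-\id|<2\pi/q$. The fixed point then forces $\beta=2\pi$ and $q=1$. Consequently,
\begin{align}
\label{eq:flowclose}
\|\Phi_v^{-1}-\id+\epsilon\tilde\tau\|\le\Delta,\qquad v=\epsilon\tilde\tau+O(\epsilon^2).
\end{align}
The second relation uses $\Phi_v^{-1}=\id-v+O(\|v\|\|v'\|)$.

\emph{Finite smoothness.}
Fix a smooth $2\pi$-periodic $f_0$ and a smooth $f_1$ supported in $(-1,4)$, with $f_0=f_1=1$ on $[0,3]$ and $f_0(5)=-1$. On the period $[-1,2\pi-1]$, set
\begin{align*}
\tilde\tau(t):=f_0(t)+\epsilon^rf_1(t)\cos(2\pi t/\epsilon).
\end{align*}
This family is bounded in $C^r$. On $[0,3]$, the function $W:=\epsilon/v$ equals $1+O(\epsilon)$ and is bounded in $C^r$. For $t\in[1,2]$, its integral from $\Phi_v^{-1}(t)$ to $t$ equals $\epsilon$. By \eqref{eq:flowclose},
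\begin{align*}
\int_0^\epsilon W(t-y)\,dy+\epsilon^{r+1}\cos\frac{2\pi t}\epsilon=\epsilon+O(\Delta+\epsilon^{r+2}).
\end{align*}
Multiply by $\psi(t)e^{2\pi jt/\epsilon}$ and integrate, where $\psi$ is a fixed smooth function supported in $(1,2)$ with integral $1$. Since $\int_0^\epsilon e^{2\pi jy/\epsilon}dy=0$, the first term becomes
\begin{align*}
\int_0^\epsilon e^{2\pi jy/\epsilon}\!\int\big(\psi(t+y)-\psi(t)\big)W(t)e^{2\pi jt/\epsilon}\,dt\,dy .
\end{align*}
The difference of the $\psi$ terms is $O(\epsilon)$ in $C^r$. After $r$ integrations by parts in $t$, this expression is $O(\epsilon^{r+2})$. The constant $\epsilon$ also contributes $O(\epsilon^{r+2})$, since $\psi$ is smooth. The cosine contributes $\frac12\epsilon^{r+1}+O(\epsilon^{r+2})$. Hence $\Delta\ge c'\epsilon^{r+1}$.

\emph{Analytic case.}
Let $\zeta:=e^{-11/\epsilon}$ and define
\begin{align*}
G(t):=\Phi_{\sin}^{-\epsilon(1+\zeta\sin t)}(t),\qquad\tilde\tau:=(\id-G)/\epsilon .
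\end{align*}
The flow time is $O(\epsilon)$ on $|\operatorname{Im}t|<1$. So for small $\epsilon$, $\tilde\tau$ is holomorphic and uniformly bounded there, and $\tilde\tau=\sin+O(\epsilon)$. Suppose that \eqref{eq:flowclose} holds with $\Delta=e^{-44/\epsilon}$.

The map $G$ fixes $0$ and $\pi$. Along an orbit of duration one, $v$ changes by a factor $1+O(\epsilon)$. Hence $|v(0)|,|v(\pi)|\le2\Delta$. The function $E:=v-\epsilon\sin$ has $\|E\|\le C\epsilon^2$ and $\|E''\|\le C\epsilon$. Landau's inequality $\|E'\|^2\le4\|E\|\|E''\|$ gives $\|E'\|\le C\epsilon^{3/2}$. Thus
\begin{align}
\label{eq:E}
|E(t)|\le2\Delta+C\epsilon^{3/2}\sin t,\quad 0\le t\le\pi .
\end{align}

On $(0,\pi)$, introduce $z$ by $t=2\arctan e^{\epsilon z}$. Then $\sin t=S(z):=\sech(\epsilon z)$, $dt=\epsilon\sin t\,dz$, and $G$ becomes
\begin{align*}
z\mapsto z-1-\zeta S(z).
\end{align*}
Let $L:=\lceil22/\epsilon^2\rceil$ and $W(z):=\epsilon\sin t/v(t)$. For $|z|\le L+2$ we have $S(z)\ge c\sqrt\Delta$, so \eqref{eq:E} gives $\frac12\le W\le2$. For $|z\mp L|\le2$, the point $t$ is within $C\sqrt\Delta$ of $\pi$ or $0$. There Taylor's formula shows that $v$ is a constant multiple of $\sin t$ up to $O(\Delta)$. Hence
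\begin{align}
\label{eq:ends}
W(z)=W(\pm L)+O(\sqrt\Delta/\epsilon),\quad|z\mp L|\le2 .
\end{align}

Let $\Theta$ be a primitive of $W$, so that $d\Theta=dt/v$. The map $\Phi_v^{-1}$ lowers $\Theta$ by exactly $1$. For $y\in[0,1]$, let $z_0=L+y,z_1,\dots,z_{2L}$ be an orbit of $G$. It satisfies $|z_n-(z_0-n)|\le2L\zeta$, so it stays in $|z|\le L+1$. By \eqref{eq:flowclose},
\begin{align}
\label{eq:steps}
\Theta(z_n)-\Theta(z_{n+1})=1+O(\sqrt\Delta/\epsilon).
\end{align}

Write $\simeq$ for equality up to $O(\epsilon^{-3}e^{-22/\epsilon})$, and let $\Sigma(y):=\sum_{n\in\Z}S(y+n)$. We have $|S'|\le\epsilon$, and the terms of $\Sigma(y)$ with $|n|\ge L$ sum to $O(\sqrt\Delta/\epsilon)$. Therefore $z_{2L}\simeq-L+y-\zeta\Sigma(y)$. Summing \eqref{eq:steps} and using \eqref{eq:ends} gives
\begin{align*}
2L\simeq{}&\Theta(L)-\Theta(-L)+\big(W(L)-W(-L)\big)y\\
&+W(-L)\,\zeta\,\Sigma(y).
\end{align*}
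Take the second difference over $y=0,\frac12,1$. Since $\Sigma(1)=\Sigma(0)$, we get $\zeta(\Sigma(0)-\Sigma(\frac12))\simeq0$. However, Poisson summation gives
\begin{align*}
\Sigma(0)-\Sigma(\tfrac12)=\frac{2\pi}\epsilon\sum_{k\text{ odd}}\sech\frac{\pi^2k}\epsilon\ge e^{-10/\epsilon}.
\end{align*}
Thus $e^{-21/\epsilon}=O(\epsilon^{-3}e^{-22/\epsilon})$, which is false for small $\epsilon$.
\end{proof}

The analytic example is a quantitative use of Mather's obstruction to embedding an interval map in a flow; see \cite{en}.

\section{Pipeline for the Stability Analysis}
\label{sc:stab}
The stability test in \cite[Sec.~IV]{chun} needs an exact time-transformation with $0<h_l\le\dot h\le h_u<\infty$ for all time. Theorem~\ref{th:res} allows an approximation to be used with a bound on what has been neglected. For absolutely continuous initial data, \eqref{eq:dde} can be written as
\begin{align*}
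\dot x(t)=A_0x(t)+A_1x(t-\hat\tau(t))+A_1(\mcl E\dot x)(t),
\end{align*}
where $(\mcl Ef)(t):=\int_{\hat g(t)}^{g(t)}f(y)\,dy$ is causal.

\begin{theorem}
\label{th:stab}
In the setting of Theorem~\ref{th:res}, the $L_2(\R)$ gain of $\mcl E$ is at most $2\|\hat\tau-\tau\|\le C\delta$. Moreover:
\begin{enumerate}
\item If $w\equiv0$, then $\hat h'$ has the same range as $\beta H'$.
\item If $w$ has no zero, let $w_h$ be its harmonic mean. Then $\hat\tau$ has a time-transformation whose derivative has the same range as the positive trigonometric polynomial $(1+\beta/w_h)H'w$.
\item Otherwise, every time-transformation $h$ for $\hat\tau$ has $\inf\dot h=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta:=\|\hat\tau-\tau\|$. By Cauchy--Schwarz,
\begin{align*}
|(\mcl Ef)(t)|^2\le\Delta\int_{|y-g(t)|\le\Delta}|f(y)|^2dy .
\end{align*}
Since $g'\ge\frac12$, each $y$ occurs for a set of $t$ of measure at most $4\Delta$. Integrating in $t$ gives the gain bound.

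In case 1, $\hat h(\lambda)=H(\theta_0+\beta\lambda)$. In case 2, translation by $\beta$ equals $\Phi_w^{\beta/w_h}$. Hence $\gamma=\Phi_w^{-\alpha}$ with $\alpha:=1+\beta/w_h$, and we take $h(\lambda)=H(\Phi_w^{\alpha\lambda}(\theta_0))$. Its derivative is positive because $\beta+w_h>0$ and $w/w_h>0$.

In case 3, pick $\theta$ with $w(\theta)\ne0$ and $H(\theta)=h(\lambda)$ for some $\lambda\geq0$. The orbit $\Phi_w^n(\theta)$ tends to a zero of $w$. Hence $(\Phi_w^n)'(\theta)=w(\Phi_w^n(\theta))/w(\theta)\to0$. It follows that $\dot h(\lambda+n)=(\hat g^{-n})'(h(\lambda))\,\dot h(\lambda)\to0$.
\end{proof}

In cases 1 and 2, Theorem~\ref{th:equiv} applies to $\hat\tau$, and $h_l,h_u$ are the extrema of a known trigonometric polynomial. The operator $\mcl E$ is one extra norm-bounded block for an analysis with Integral Quadratic Constraints \cite{mr}. In the new time its gain is at most $C\delta\sqrt{h_u/h_l}$. In case 3, no seed function for $\hat\tau$ gives a positive $h_l$.

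\section{Illustrative Examples}
\label{sc:ex}
We take $\tau(t)=\tau_0+\epsilon\sin t$ at two values of $\tau_0$ that are excluded in \cite{chun}. In both, \eqref{eq:return} holds with $t_*=0$ and $\beta=\tau_0$.

\subsection{Delay Equal to the Period}
Let $\tau_0=2\pi$, so $p=q=1$. One step of \eqref{eq:rec} gives $u_1=0$ and $w_1=\epsilon\sin\theta$. Then \eqref{eq:hhat} is the continuous branch through the origin of
\begin{align*}
\tan\big(\hat h(\lambda)/2\big)=e^{\epsilon\lambda}\tan(\pi\lambda).
\end{align*}
By \eqref{eq:identity}, its residual is $O(\epsilon^2)$ uniformly in $\lambda$. Every exact time-transformation has $h(n)=2\pi n$ and $\dot h(n)=(1-\epsilon)^{-n}\dot h(0)$. The formula gives the growth factor $e^{\epsilon n}$. No sum of a linear and a periodic function has this behavior.

\subsection{Delay Equal to Half the Period}
Let $\tau_0=\pi$, so $p=1$ and $q=2$. The second-order formula of \cite{chun} has a zero divisor at $k=\pm2$. Two steps of \eqref{eq:rec} move these harmonics into the drift:
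\begin{align*}
u_2=\tfrac\epsilon2\sin\theta+O(\epsilon^3),\qquad w_2=\tfrac{\epsilon^2}4\sin2\theta+O(\epsilon^3).
\end{align*}
Dropping the cubic terms gives
\begin{align*}
\hat h=\theta+\tfrac\epsilon2\sin\theta,\qquad\tan\theta=e^{\epsilon^2\lambda/2}\tan(\pi\lambda).
\end{align*}
By \eqref{eq:identity}, the residual is $O(\epsilon^3)$ uniformly in $\lambda$. The exact growth is $\dot h(2n)=(1-\epsilon^2)^{-n}\dot h(0)$, and the formula gives the factor $e^{\epsilon^2n}$.

\section{Conclusion and Future work}
\label{sc:conc}
We constructed approximate time-transformations for small periodic delay variations, with no nonresonance condition. The residual is $O(\epsilon^{r+1})$ for $C^r$ delays and exponentially small for analytic delays, uniformly in time and in the nominal delay. Up to constants, these rates are optimal in the worst case within the drift form. We did not compute the constants. Numerical values for them would be needed to certify a given system from the a priori bounds alone. Delays with several incommensurate frequencies are a natural next case, since Step 4 in the proof of Theorem~\ref{th:res} relies on the delay having a single period.

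\end{document}
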